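# High Dimensional Robust $M$-Estimation When Every Sample May Be Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Caramanis proved that hard thresholding succeeds whenever a gradient estimator satisfies their Robust Descent Condition (RDC). They applied this to $k$-sparse regression with either heavy tails or a small fraction of corrupted samples. We prove a Meta-Theorem under a weaker, one-sided condition, which also gives the sharp threshold for the RDC. We then verify the new condition against a much stronger adversary, who corrupts a different $\epsilon$-fraction of *each column* of a heavy-tailed design, so that no sample need be clean. The resulting algorithm runs in nearly linear time, uses $O(k\log(ed/k))$ samples in total, and knows neither the covariance matrix nor the noise level. With four moments it tolerates $\epsilon\asymp k^{-2/3}$, and without noise it recovers the parameter exactly up to $\epsilon\asymp1/k$. For linear regression we prove that both thresholds are optimal. The error is also minimax optimal, outside a constant-factor window around $\epsilon=1/k$.

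## 1 Introduction

A sparse $M$-estimator can be made robust by changing how its gradients are averaged. Liu, Li and Caramanis [LLC19] gave a general theorem of this kind. Let the population risk be $\mu$-strongly convex with condition number $\rho$. Suppose the gradient error along $4\rho^2k$-sparse directions is at most $\alpha\|\beta-\beta^*\|_2+\psi$, with $\alpha\le\mu/32$. Then their Robust Hard Thresholding reaches error $O(\psi/\mu)$. They verified this condition for uncorrupted data with four moments. Separately, they verified it for sub-Gaussian data with an $O(1/(\rho^2\sqrt k\log(nd)))$ fraction of corrupted rows.

These applications need most rows to be entirely clean, which is a strong demand in high dimensions. If each column has its own $\epsilon n$ bad entries, every row can be affected once $\epsilon\gtrsim1/d$. Once $\epsilon\gtrsim1/k$, even the residuals at $\beta^*$ can all be arbitrary. There is then no clean majority of gradients to average. We ask what remains possible under such *cellwise* corruption.

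**Main contributions.**

1. We prove a Meta-Theorem (Theorem 3.1) under a one-sided descent condition that refers to no population gradient. Applied to the RDC, it allows every $\alpha<\mu$ and tests only $O(k)$-sparse directions for fixed $\alpha/\mu$. The error is $O(\psi/(\mu-\alpha))$. The threshold and the error are both optimal.

2. We verify the condition for linear and logistic regression under heavy tails, row corruption and cellwise corruption together (Corollaries 4.1 and 4.2). Any $q>2$ moments suffice, and there is no sample splitting.

3. We prove matching lower bounds for cellwise corruption in linear regression (Theorem 4.3). They hold for all estimators, efficient or not.

4. Even with row corruption alone, we improve the guarantees of [LLC19], as shown in Section 4.2. With four moments, the fraction tolerated in nearly linear time rises from $1/k$ [MG23] to $k^{-2/3}$.

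As an illustration, take four moments, a well-conditioned covariance and $\|\beta^*\|_2\le B$ with $B$ a constant multiple of the noise level $\sigma$. For $\log(4k)/n\lesssim\epsilon\lesssim k^{-2/3}$, the minimax error under cellwise corruption is of order
$$\sigma\sqrt{\frac{k\log(ed/k)}{n}}+\sigma\min\left\{(k\epsilon)^{3/4},\;k^{3/8}\epsilon^{9/16}\right\},$$
and our algorithm attains it.

### Related work

**Row corruption and heavy tails.** Merad and Gaïffas [MG23] treat both at once, at cost $O(nd)$ per iteration, with error of order $\sqrt{k(\epsilon+\log d/n)}$. Their losses and noise are more general than ours. Robust gradient methods for heavy-tailed designs are also studied in [ZZZW26]. Under row corruption, the factor $\sqrt k$ in the corruption term is not statistically necessary [Gao20]. Semidefinite programs remove it when $n\gtrsim k^2$ [LN24, SF24], by discarding or downweighting whole rows.

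Huber regression with clipped covariates appears in [SZF20, SF24], and our level $\tau_0$ follows [SF24]. That paper asks for a guarantee that is free of $\|\beta^*\|$ and exact as $\sigma\to0$. Corollary 4.1 with $\epsilon_c=0$ gives one.

**Cellwise corruption.** The statistical model goes back to [AVYZ09]. Chen, Caramanis and Mannor [CCM13] allow a per-column adversary in sparse regression with independent sub-Gaussian covariates. Loh and Tan [LT18] estimate precision matrices from entrywise robust covariances.

The closest work is [DDKLP25], which determines the optimal error for dense regression with standard Gaussian covariates. The two thresholds, one for exact recovery and one for nontrivial estimation, already appear there. So does the use of couplings with few coordinate disagreements, which we borrow. To our knowledge, optimal rates were not known for sparse regression with unknown covariance and heavy tails.

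**Sparse optimization.** Shrinking $\ell_1$ balls with sparsification between epochs are used in [JKT20, KLLST22, MG23]. For exact gradients, iterate sparsity $O(\rho k)$ is due to Axiotis and Sviridenko [AS22]. One-sided conditions on an update direction are familiar from nonconvex estimation [CLS15]. Our curvature argument uses the small-ball method [Men15].

**Notation.** $P_k$ keeps the $k$ entries of largest magnitude, and $\|g\|_{(k)}=\|P_kg\|_2$. Coordinatewise clipping to $[-\tau,\tau]$ is written $[\,\cdot\,]_\tau$. We put $\Sigma=\mathbb Exx^\top$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. Every entry of $g-P_mg$ is at most $\|g\|_{(m)}/\sqrt m$ in magnitude, so
$$\sum_j|g_jh_j|\le\|g\|_{(m)}\left(\|h\|_2+\|h\|_1/\sqrt m\right).\tag{1}$$
The constants $c,C>0$ depend only on the tail parameters $q,K$ and, for logistic regression, on $B_0$. They may change between lines.

## 2 Problem formulation

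**Definition 2.1 ($(\epsilon,\epsilon_c)$-corrupted samples).** Let $0\le\epsilon_c\le\epsilon\le1$. An adversary inspects $n$ i.i.d. samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and replaces at most $\epsilon n$ of them arbitrarily. It then replaces at most $\epsilon_cn$ further entries in each column of the design. We observe the result $(x_i^o,y_i^o)$.

The model of [LLC19] is $\epsilon_c=0$. Cellwise corruption is $\epsilon_c=\epsilon$.

**Definition 2.2 (tails).** Let $q\in(2,\infty]$ and $K\ge1$. Put $Q(p)=p^{-1/q}$ for finite $q$, and $Q(p)=\sqrt{\log(e/p)}$ for $q=\infty$. The vector $x$ has $(q,K)$-tails if
$$\Pr\big(|\langle x,v\rangle|>KQ(p)\|v\|_\Sigma\big)\le p\qquad\text{for all }v\text{ and all }p\in(0,1].$$
We write $\omega(p)=pQ(p)$, with $Q(0)=\infty$ and $\omega(0)=0$.

Bounded fourth moments give $q=4$ and $\omega(p)=p^{3/4}$. The sub-Gaussian case is $q=\infty$. The function $\omega$ is increasing and subadditive, and $p\le\omega(p)\le\sqrt p$. Integrating the quantile bound gives
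$$\mathbb E\,|\langle x,v\rangle|\,\mathbf 1\{|\langle x,v\rangle|>KQ(p)\}\le2K\omega(p)\qquad\text{if }\|v\|_\Sigma\le1.\tag{2}$$
Some moment above the second is bounded. By Paley–Zygmund, there is therefore $\pi_0=\pi_0(q,K)>0$ such that
$$\Pr\big(|\langle x,v\rangle|\ge\|v\|_\Sigma/2\big)\ge4\pi_0\qquad\text{for all }v.\tag{3}$$

The target $\beta^*$ is always $k$-sparse. The next assumption is needed only for the comparison with the RDC.

**Definition 2.3 (strong convexity and smoothness).** The population risk $f$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\beta^*$. We put $\rho=L/\mu$.

## 3 Robust sparse estimation via Localized Hard Thresholding

The algorithm runs in epochs, each of which halves a radius $R$. Within an epoch it takes $T$ gradient steps in an $\ell_1$ ball of radius $D=\sqrt{2k}R$. The gradient estimator $\widehat G_R$ may depend on $R$.

A rounded projection $\Pi_R(w)$ keeps the iterates sparse. Let $\zeta=D/(2kT)$ and start from $z=0$. Repeat the following at most $2kT$ times, then return $z$: choose $j$ maximizing $|w_j-z_j|$; stop if this value is below $\zeta$; otherwise move $z_j$ by $\zeta$ toward $w_j$. With a heap this takes $O(d+kT\log d)$ time.

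> **Algorithm 1 (Localized Hard Thresholding).**
>
> **Input:** $k$, a bound $R_0\ge\|\beta^*\|_2$, a number of epochs $J$, and $\lambda,\Lambda>0$.
>
> Set $T=\lceil24\Lambda/\lambda\rceil$, $\eta=1/(2\Lambda)$ and $\widehat\beta_0=0$. For $j=0,\dots,J-1$:
>
> 1. Set $R=2^{-j}R_0$ and $z_0=0$.
> 2. For $t=0,\dots,T-1$, set $z_{t+1}=\Pi_R\big(z_t-\eta\widehat G_R(\widehat\beta_j+z_t)\big)$.
> 3. Set $\widehat\beta_{j+1}=P_k\big(\widehat\beta_j+T^{-1}\sum_{t<T}z_t\big)$.
> 4. If $\|\widehat\beta_{j+1}-\widehat\beta_j\|_2>3R/2$, reset $\widehat\beta_{j+1}=\widehat\beta_j$.
>
> **Output:** $\widehat\beta=\widehat\beta_J$.

Every iterate $\widehat\beta_j+z_t$ has at most $s=(2T+1)k$ nonzero entries.

### One-sided Robust Descent Condition

**Definition 3.1.** The estimator $\widehat G_R$ satisfies the $(\lambda,\Lambda)$-one-sided RDC at radius $R$ if
$$\langle\widehat G_R(\beta),\widetilde\beta-\beta^*\rangle\ge\lambda R\left(\|\beta-\beta^*\|_2-\frac R8\right)-\Lambda\|\widetilde\beta-\beta\|_2^2\tag{4}$$
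for all $s$-sparse $\beta,\widetilde\beta$ within $\ell_1$ distance $3\sqrt kR$ of $\beta^*$.

**Theorem 3.1 (Meta-Theorem).**

(a) *If (4) holds for every $R\in[R_*,R_0]$, then Algorithm 1 returns a $k$-sparse vector with*
$$\|\widehat\beta-\beta^*\|_2\le4\max\{R_*,\,2^{-J}R_0\}.$$

(b) *Let $f$ satisfy Definition 2.3, and let $0\le\alpha<\mu$. Put $\gamma=1-\alpha/\mu$, $\lambda=\gamma\mu/8$, $\Lambda=4L/\gamma$ and $m=\lceil(192/\gamma)^2k\rceil$. Suppose that every $s$-sparse $\beta$ satisfies*
$$\|\widehat G(\beta)-\nabla f(\beta)\|_{(m)}\le\alpha\|\beta-\beta^*\|_2+\psi.\tag{5}$$
*Then (a) applies with $R_*=64\psi/(\mu-\alpha)$ and $T=O(\rho/\gamma^2)$.*

(c) *Under (5), no algorithm that sees only $\widehat G$ can guarantee error below $\min\{R_0,\psi/(\mu-\alpha)\}$. If $\alpha\ge\mu$, none can guarantee error below $R_0$, even when $\psi=0$.*

The proof is in Appendix B.

**Comparison with the original Meta-Theorem.** The hypothesis of [LLC19] gives (5) with $\alpha\le\mu/32$ and both sparsity levels equal to $4\rho^2k$. It therefore implies ours once $\rho$ exceeds an absolute constant. For coordinatewise estimators, the bounds on $\alpha$ and $\psi$ scale as $\sqrt m$, so (b) saves a factor of order $\rho$ in each.

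## 4 Main results: using the one-sided RDC and Algorithm 1

Throughout this section $x$ has $(q,K)$-tails and $\Sigma_{jj}\le1$ for all $j$. Also $\mu I\preceq\Sigma\preceq LI$, with $L\ge1$ and $\rho=L/\mu$. Fix $\delta\in(0,1/2)$ and set
$$\ell=\log\frac{ed}{k\delta},\qquad\Gamma=\sqrt{\frac k\mu}\left(\sqrt{\frac\ell n}+\omega(\epsilon)\right).$$

### 4.1 Gradient estimation

A covariate enters the gradient twice, inside the residual and as a multiplier. We clip the two occurrences at different levels. Modifying only the multiplier is the idea behind Mallows-type estimators [HRRS86].

**Definition 4.1 (doubly clipped gradient).** Let
$$\tau_0=\sqrt{n/\ell},\qquad\tau_1=\min\{\tau_0,KQ(\epsilon_c)\},\qquad\tau_2=\min\{\tau_0,KQ(\epsilon)\},$$
and define
$$\widehat G_R(\beta)=\frac1n\sum_{i=1}^n[x_i^o]_{\tau_2}\;\varphi\big(\langle[x_i^o]_{\tau_1},\beta\rangle,\,y_i^o\big).$$

- For linear regression, $\varphi(t,y)=[t-y]_\kappa$ with $\kappa=\sqrt\mu R+2\widehat\sigma(\beta)$. Here $\widehat\sigma(\beta)$ is the smallest number exceeded by at most $\pi_0n$ of the values $|\langle[x_i^o]_{\tau_1},\beta\rangle-y_i^o|$.
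- For logistic regression, $\varphi(t,y)=-y/(1+e^{yt})$. Observed labels outside $\{\pm1\}$ are first set to $1$.

We run Algorithm 1 with $\lambda=c\mu$ and $\Lambda=2L$. Every step uses the same $n$ samples.

### 4.2 Statistical guarantees

**Model 4.1 (sparse linear regression).** Here $y=\langle x,\beta^*\rangle+\xi$, where $\mathbb E|\xi|\le\sigma$ and $\mathbb E\big(x\,[\xi]_\kappa\big)=0$ for every $\kappa>0$.

The last condition holds if $x$ is centered and independent of $\xi$, as in [LLC19]. It also holds for heteroscedastic noise that is symmetric given $x$.

**Model 4.2 (sparse logistic regression).** Here $y\in\{\pm1\}$, and $\beta^*$ minimizes the population logistic risk over $\mathbb R^d$. We assume $\|\beta^*\|_\Sigma\le B_0$ for a constant $B_0\ge1$. The link may be misspecified.

**Corollary 4.1.** *Suppose we observe $(\epsilon,\epsilon_c)$-corrupted samples from Model 4.1. Fix any positive $\bar\sigma\ge\sigma$, and put*
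$$p=\min\left\{k\epsilon_c,\ \omega(\epsilon_c)\|\beta^*\|_1/\bar\sigma\right\}.$$
*If $\Gamma\le c$ and $p\le c$, then with probability at least $1-\delta$, for all $J$,*
$$\|\widehat\beta-\beta^*\|_2\le\frac{C\bar\sigma}{\sqrt\mu}\big(\Gamma+\omega(p)\big)+4\cdot2^{-J}R_0.\tag{6}$$
*If $\sigma=0$, $\Gamma\le c$ and $k\epsilon_c\le c$, the first term can be omitted.*

The algorithm uses neither $\sigma$ nor $\bar\sigma$. The requirement $p\le c$ can always be met by taking $\bar\sigma=\sigma+\omega(\epsilon_c)\|\beta^*\|_1/c$.

**Corollary 4.2.** *Suppose we observe $(\epsilon,\epsilon_c)$-corrupted samples from Model 4.2, and take $R_0=B_0/\sqrt\mu$. If $\Gamma\le c$, then (6) holds with $\bar\sigma=B_0$, with probability at least $1-\delta$.*

*Time complexity.* One gradient costs $O(nd)$, so the total is $O\big(\rho J(nd+\rho k\log d)\big)$. A crude $R_0$ increases only $J$, and only logarithmically.

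**Row corruption case.** When $\epsilon_c=0$ we have $p=0$. Since $1/\mu\le\rho$, Corollary 4.1 compares with [LLC19] as follows, up to constants.

| Method | Sample size | Tolerated $\epsilon$ | Error divided by $\sigma\sqrt k$ |
|---|---|---|---|
| [LLC19], sub-Gaussian | $\rho^4k\log d$ per iteration | $1/(\rho^2\sqrt k\log(nd))$ | $\rho^2\big(\sqrt{\log d/n}+\epsilon\log(nd)\big)$ |
| Here, sub-Gaussian | $\rho k\ell$ in total | $1/\sqrt{\rho k\log(e\rho k)}$ | $\rho\big(\sqrt{\ell/n}+\epsilon\sqrt{\log(e/\epsilon)}\big)$ |
| [LLC19], four moments | $\rho^6k\log d$ per iteration | not treated | $\rho^{5/2}\sqrt{\log d/n}$ |
| Here, four moments | $\rho k\ell$ in total | $(\rho k)^{-2/3}$ | $\rho\big(\sqrt{\ell/n}+\epsilon^{3/4}\big)$ |

**Cellwise corruption case.** Now $\omega$ is applied twice in (6), once through $p$. This is unavoidable.

**Theorem 4.3 (lower bound).** *For each $q\in(2,\infty)$ there are $K,\mu,c>0$ with the following property. Suppose that*
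$$2\le k\le d/2,\quad n\ge k\log(ed/k),\quad\epsilon n\ge6\log(4k),\quad\sqrt k\,\omega(\epsilon)\le1.$$
*Let $B\ge\sigma>0$ and $A=B\sqrt k\,\omega(\epsilon)$. For every estimator there are an $(\epsilon,\epsilon)$-adversary and an instance of Model 4.1 with $(q,K)$-tails, $\mu I\preceq\Sigma\preceq I$ and $\|\beta^*\|_2\le B$, such that with probability at least $c$ the error is at least $c$ times*
$$\sigma\sqrt{\frac{k\log(ed/k)}n}+\sigma\,\omega\big(\min\{k\epsilon,A/\sigma,1\}\big)+A\,\mathbf 1\{k\epsilon\ge8\}.\tag{7}$$
*The last term is attained by noiseless instances. For sub-Gaussian designs the same statement holds with $\omega(p)$ replaced by $p$.*

*Statistical accuracy.* Let $q<\infty$ and $\Gamma\le c$, with $\mu,\delta$ constant. The term $\sigma\sqrt k\,\omega(\epsilon)$ is at most the middle term of (7), because $\omega(k\epsilon)=k^{1-1/q}\omega(\epsilon)$ and $B\ge\sigma$. Hence (6) matches (7) up to a constant in each of these cases:

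- $k\epsilon\le c$, taking $\bar\sigma=\sigma$;
- $A\le\sigma$, taking $\bar\sigma=\sigma/c$;
- $A>\sigma$ and $k\epsilon\ge8$, taking $\bar\sigma=A/c$.

For sub-Gaussian designs the bounds match up to logarithmic factors in $1/\epsilon$.

*Robustness.* Exact recovery is possible for $k\epsilon\le c$ and impossible for $k\epsilon\ge8$. At $\sqrt k\,\omega(\epsilon)=1$ with $k$ large, every estimator has error $\Omega(B)$, the order achieved by returning zero. Thus $k^{-q/(2q-2)}$ is the optimal order of the tolerated fraction.

*Limitations.* We do not locate the transition inside the window $c<k\epsilon<8$ when $A>\sigma$. The instance behind the middle term of (7) has noise that depends on $x$, so that term may be smaller for independent noise. We do not claim optimality in $\mu$, or under row corruption alone.

### 4.3 Sparsity recovery and Gaussian graphical models

An error bound $r$ recovers the support by thresholding at $r$, provided all nonzero coefficients exceed $2r$ in magnitude. This extends robust neighborhood selection [MB06, LLC19] to cellwise corruption.

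**Corollary 4.4.** *Let $x\sim\mathcal N(0,\Sigma)$, where the graph of $\Theta=\Sigma^{-1}$ has degree at most $k$. Suppose at most $\epsilon n$ entries of each column are corrupted. Take $\delta=d^{-2}$, assume $\Gamma\le c$, and set*
$$r=\frac{C\sqrt k}{\mu}\left(\sqrt{\frac{\log d}n}+\epsilon\log\frac e\epsilon\right).$$
*Suppose $|\Theta_{jl}|>2r\Theta_{jj}$ on every edge. Regress each variable on the others using Algorithm 1, and keep the coefficients exceeding $r$ in magnitude. This recovers the graph with probability at least $1-1/d$.*

## A Proofs for the gradient estimator

We treat both models together. In the logistic model, set $\sigma=\bar\sigma=\kappa=B_0$ and $\xi_i=\langle x_i,\beta^*\rangle$. Then $\mathbb E|\xi_i|\le\sigma$. Also $p\le\Gamma$, because $\|\beta^*\|_1\le B_0\sqrt{k/\mu}$.

**Proposition A.1.** *Assume the hypotheses of Corollary 4.1 or 4.2, and let $R_*=C\bar\sigma(\Gamma+\omega(p))/\sqrt\mu$. With probability at least $1-\delta$ over the clean sample, (4) holds with $\lambda=c\mu$ and $\Lambda=2L$, for every admissible corruption and every $R\in[R_*,R_0]$.*

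Write $\mathbb P_n$ for the average over $i$. Put
$$\chi=\sqrt{k\ell/n},\qquad\|h\|_*=\|h\|_\Sigma+\sqrt{\mu/k}\,\|h\|_1.$$
Since $\mu\le1$, we have $\chi\le\sqrt\mu\,\Gamma\le\Gamma$ and $\epsilon\le\Gamma$. By (1),
$$\sum_j|g_jh_j|\le\|g\|_{(k)}\|h\|_*/\sqrt\mu.\tag{8}$$

Let $O$ be the set of replaced rows. Let $x_i'=x_i$ for $i\in O$, and $x_i'=x_i^o$ otherwise. We use three clipped designs:
$$x_i^{(0)}=[x_i]_{\tau_0},\qquad x_i^{(1)}=[x_i']_{\tau_1},\qquad x_i^{(2)}=[x_i^o]_{\tau_2}.$$
Finally, let $\phi_i(t)=\varphi(\langle x_i,\beta^*\rangle+t,y_i)$. For fixed $\kappa$, this function is nondecreasing, 1-Lipschitz and bounded by $\kappa$.

Call an event *likely* if it depends only on the clean sample and has probability at least $1-\delta/10$. The proof uses eight likely events.

### A.1 Concentration

**Lemma A.2.** *Let $V_i\in\mathbb R^d$ be independent and centered, with $|V_{ij}|\le2\tau_0$ and $\mathbb EV_{ij}^2\le1$. Then $\|\mathbb P_nV_i\|_{(k)}$ has $L_{2\ell}$ norm at most $C\chi$.*

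*Proof.* By the moment form of Bernstein's inequality, each coordinate of $W=\mathbb P_nV_i$ has $L_{2\ell}$ norm at most $C(\sqrt{\ell/n}+\tau_0\ell/n)\le C\sqrt{\ell/n}$. Hölder's inequality gives $\|W\|_{(k)}^{2\ell}\le k^{\ell-1}\sum_j|W_j|^{2\ell}$. Take expectations and use $(d/k)^{1/(2\ell)}\le\sqrt e$. ∎

By Markov's inequality, a variable exceeds ten times its $L_{2\ell}$ norm with probability at most $10^{-2\ell}\le\delta/10$. So such moment bounds give likely events.

**Lemma A.3.** *(i) It is likely that, for $a=1,2$ and all $h$,*
$$\mathbb P_n|\langle x_i^{(a)}-x_i^{(0)},h\rangle|\le C\Gamma\|h\|_*.$$
*(ii) Fix $\varrho>0$ and a 1-Lipschitz function $F$ with $F(0)=0$. On the event in (i) and one further likely event,*
$$\sup_{\|h\|_*\le\varrho}\left|\mathbb P_nF(\langle x_i^{(1)},h\rangle)-\mathbb EF(\langle x,h\rangle)\right|\le C\Gamma\varrho.$$

*Proof.* (i) Let $e_{ij}=|[x_{ij}]_{\tau_2}-[x_{ij}]_{\tau_0}|$. Since $\tau_2\le\tau_1\le\tau_0$, counting the corrupted entries of column $j$ gives
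$$\mathbb P_n|x_{ij}^{(a)}-x_{ij}^{(0)}|\le\mathbb P_ne_{ij}+2\tau_1\epsilon_c+4\tau_2\epsilon\le\mathbb P_ne_{ij}+6K\omega(\epsilon).$$
If $\tau_2=\tau_0$ then $e_{ij}=0$. Otherwise $\mathbb Ee_{ij}\le2K\omega(\epsilon)$ by (2). Apply Lemma A.2 to $e_i-\mathbb Ee_i$, and then use (8).

(ii) By (i), it suffices to prove the bound for $x_i^{(0)}$. Replacing $x$ by $x^{(0)}$ in the expectation costs at most $\|h\|_1/\tau_0\le\Gamma\varrho$.

For the centered process, symmetrize with independent signs $\varepsilon_i$. The contraction inequality [LT91, Theorem 4.12] removes $F$ from the supremum at the cost of a factor 2 in $L_{2\ell}$ norm. By (8), the remaining supremum is at most $\varrho\|\mathbb P_n\varepsilon_ix_i^{(0)}\|_{(k)}/\sqrt\mu$. Lemma A.2 finishes the proof. ∎

**Lemma A.4.** *It is likely that $\|\mathbb P_nx_i^{(0)}\phi_i(0)\|_{(k)}\le C\kappa\chi$. In the linear model this holds for all $\kappa>0$ simultaneously.*

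*Proof.* Both models give $\mathbb Ex_i\phi_i(0)=0$. So each coordinate of $\mathbb Ex_i^{(0)}\phi_i(0)$ is at most $\kappa/\tau_0$ in magnitude. The logistic case now follows from Lemma A.2.

In the linear case, $\phi_i(0)/\kappa=-\operatorname{sign}(\xi_i)\min\{|\xi_i|/\kappa,1\}$. Symmetrize the supremum over $\kappa$, condition on the sample, and absorb the signs of the $\xi_i$ into the $\varepsilon_i$. Order the indices by decreasing $|\xi_i|$. For every $\kappa$, the weights $\min\{|\xi_i|/\kappa,1\}$ are then nonincreasing and lie in $[0,1]$. Summation by parts bounds the supremum by
$$\max_{N\le n}\Big\|\frac1n\sum_{i\le N}\varepsilon_ix_i^{(0)}\Big\|_{(k)}.$$
By Doob's inequality, its $L_{2\ell}$ norm is at most twice that of the full sum. Apply Lemma A.2. ∎

### A.2 The effect of corrupted cells on the residuals

Let $u_i=\langle x_i^{(1)}-x_i,\beta^*\rangle$ and $v_i=\min\{|u_i|/\bar\sigma,1\}$. Every $u_i$ may be nonzero. The next lemma shows that together they act like a fraction $p$ of corrupted responses.

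**Lemma A.5.** *Put $p'=p+\chi^2$. On the event of Lemma A.3(i) and two further likely events,*
$$\mathbb P_nv_i\le Cp',\qquad\mathbb P_nv_i|\langle x_i^{(1)},h\rangle|\le C(\Gamma+\omega(p))\|h\|_*\quad\text{for all }h.$$

*Proof.* Split $u_i=u_i'+u_i''$, where $u_i''=\langle[x_i]_{\tau_1}-x_i,\beta^*\rangle$.

The adversarial part $u_i'$ is nonzero in at most $k\epsilon_cn$ rows, and $\mathbb P_n|u_i'|\le2\tau_1\epsilon_c\|\beta^*\|_1$. Hence $\mathbb P_n\min\{|u_i'|/\bar\sigma,1\}\le2Kp$.

The variables $\min\{|u_i''|/\bar\sigma,1\}$ are i.i.d. in $[0,1]$. If $\tau_1=KQ(\epsilon_c)$, then $\Pr(u_i''\ne0)\le k\epsilon_c$, and $\mathbb E|u_i''|\le2K\omega(\epsilon_c)\|\beta^*\|_1$ by (2). Their mean is then at most $2Kp$. If $\tau_1=\tau_0$, Chebyshev's inequality bounds the mean by $k/\tau_0^2=\chi^2$. By Bernstein's inequality, it is likely that their average is at most twice the mean plus $C\ell/n$. This proves the first claim.

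For the second claim, assume $\|h\|_*=1$ by homogeneity. For every real $t$,
$$v_i|t|\le KQ(p')\,v_i+\big(|t|-KQ(p')\big)_+.$$
Average over $i$, and apply Lemma A.3(ii) and (2) to the last term. The result is at most $C(\omega(p')+\Gamma)$. Finally, $\omega(p')\le\omega(p)+\chi$. ∎

### A.3 Proof of Proposition A.1

Fix $R,\beta,\widetilde\beta$ as in (4), and let $\kappa$ be the value used at $\beta$. Write
$$\Delta=\beta-\beta^*,\quad h=\widetilde\beta-\beta,\quad r=\|\Delta\|_\Sigma,\quad S=\sqrt\mu R,\quad\nu=\max\{S,\min(r,\kappa)\}.$$
Then $\kappa\ge S$ and $S\le\nu\le S+r$. The $\ell_1$ constraints give
$$\|\Delta\|_*\le r+3S,\qquad\|h\|_*\le\|h\|_\Sigma+6S,\qquad\|\Delta+h\|_*\le r+\|h\|_\Sigma+3S.$$
Define
$$t_i=\langle x_i^{(1)},\Delta\rangle,\qquad w_i=\phi_i(u_i+t_i)-\phi_i(u_i),\qquad\Psi=C_2\max\{\kappa,\bar\sigma\}(\Gamma+\omega(p)).$$
The constants are chosen in this order: $c_1$ in Step 2, $C_1$ in Step 3, then $C_2$, and last the constants in $R_*$ and in the hypotheses $\Gamma,p\le c$.

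**Step 1: decomposition.** For $i\notin O$, the $i$th summand of $\widehat G_R(\beta)$ equals $x_i^{(2)}\phi_i(u_i+t_i)$. Using this expression for $i\in O$ as well changes each coordinate of the average by at most $2\kappa\tau_2\epsilon\le2K\kappa\omega(\epsilon)$. By Lemma A.3(i), replacing $x_i^{(2)}$ by $x_i^{(1)}$ changes the inner product with $\Delta+h$ by at most $C\kappa\Gamma\|\Delta+h\|_*$.

Now write
$$\phi_i(u_i+t_i)=w_i+\big(\phi_i(u_i)-\phi_i(0)\big)+\phi_i(0).$$
The middle term is at most $2\max\{\kappa,\bar\sigma\}v_i$ in magnitude, so Lemma A.5 controls its contribution. Lemmas A.3(i) and A.4, with (8), control the last term. Therefore
$$\langle\widehat G_R(\beta),\Delta+h\rangle\ge\mathbb P_nw_i\big(t_i+\langle x_i^{(1)},h\rangle\big)-\Psi\|\Delta+h\|_*.$$

Let $H_b(t)=\max_{|w|\le b}(wt-w^2/2)$ be the Huber function. The properties of $\phi_i$ give $t_iw_i\ge w_i^2$ and $|w_i|\le2\kappa$. Hence
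$$\langle\widehat G_R(\beta),\Delta+h\rangle\ge\tfrac12\mathbb P_nt_iw_i-\mathbb P_nH_{2\kappa}(\langle x_i^{(1)},h\rangle)-\Psi\|\Delta+h\|_*.\tag{9}$$

**Step 2: curvature.** Each of the sets
$$O,\qquad\{i:|u_i|>\bar\sigma\},\qquad\{i:|\xi_i|>8\sigma/\pi_0\}\tag{10}$$
has at most $\pi_0n/4$ elements. For the first two, this follows from $\epsilon\le\Gamma$ and Lemma A.5. For the third it is likely, by Markov's and Hoeffding's inequalities.

We claim that all but $2\pi_0n$ indices satisfy
$$t_iw_i\ge c|t_i|\min\{|t_i|,\kappa\}.\tag{11}$$
In the linear model, take $i\notin O$ whose absolute residual at $\beta$ is at most $\widehat\sigma(\beta)\le\kappa/2$. Then $|w_i|\ge\min\{|t_i|,\kappa/2\}$. In the logistic model, take $i$ outside the sets (10). Then $|\langle x_i,\beta^*\rangle+u_i|\le C$, so $\phi_i'\ge c$ within distance $\kappa$ of $u_i$. This proves the claim.

Suppose $r\ge S/16$, so that $\|\Delta/r\|_*\le49$. Apply Lemma A.3(ii) with $\varrho=49$ and $F(t)=\min\{(|t|-\frac14)_+,\frac14\}$. By (3), at least $3\pi_0n$ indices have $|t_i|\ge r/4$. At least $\pi_0n$ of these also satisfy (11). Since $\min(r,\kappa)\ge\nu/16$, there is a constant $c_1\in(0,1]$ with
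$$\tfrac12\mathbb P_nt_iw_i\ge c_1\nu\,(r-S/16).\tag{12}$$
If $r<S/16$, then (12) holds because its left side is nonnegative.

**Step 3: smoothness.** Apply Lemma A.3(ii) to $H_1$ with $\varrho=C_1\Gamma$. We have $H_1(t)\le t^2/2$, and $H_1(at)\le a^2H_1(t)$ for $a\ge1$. So for every $g\in\mathbb R^d$,
$$\mathbb P_nH_1(\langle x_i^{(1)},g\rangle)\le\tfrac12\|g\|_\Sigma^2+C\Gamma\left(\varrho+\|g\|_*^2/\varrho\right).$$
Take $g=h/(2\kappa)$ and use $H_{2\kappa}(t)=4\kappa^2H_1(t/(2\kappa))$. For $C_1$ and then $C_2$ large enough,
$$\mathbb P_nH_{2\kappa}(\langle x_i^{(1)},h\rangle)\le\|h\|_\Sigma^2+c_1S^2/256+\Psi^2.\tag{13}$$

**Step 4: the size of $\kappa$.** Lemma A.3(ii) with $F(t)=|t|$ and $\varrho=1$ gives $\mathbb P_n|t_i|\le2\|\Delta\|_*$. So at most $\pi_0n/4$ indices have $|t_i|>8\|\Delta\|_*/\pi_0$.

In the linear model, the observed residual for $i\notin O$ is $t_i+u_i-\xi_i$. Together with (10), this gives $\widehat\sigma(\beta)\le C(\bar\sigma+\|\Delta\|_*)$, and hence $\kappa\le C(\bar\sigma+r+S)$. The last bound is trivial in the logistic model.

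If $\kappa\le r$ then $\kappa\le\nu$, and otherwise $r\le\nu$. In both cases $\kappa\le C(\bar\sigma+\nu)$. Since $R\ge R_*$ and $\Gamma+\omega(p)$ is small,
$$\Psi\le2^{-10}c_1\nu.\tag{14}$$

**Step 5: conclusion.** By (14) and $\nu\le S+r$,
$$\Psi^2+\Psi\|\Delta+h\|_*\le\|h\|_\Sigma^2+\Psi(2r+4S)\le\|h\|_\Sigma^2+c_1\nu\left(\frac r4+\frac S{256}\right).$$
Substituting this, (12) and (13) into (9) gives
$$\langle\widehat G_R(\beta),\Delta+h\rangle\ge c_1\nu\left(\frac{3r}4-\frac{9S}{128}\right)-2\|h\|_\Sigma^2\ge\frac{3c_1}4\,\nu\left(r-\frac S8\right)-2L\|h\|_2^2.$$
We may replace $\nu$ by $S$, because $\nu\ge S$ always and $\nu=S$ when $r<S/8$. Since $r\ge\sqrt\mu\|\Delta\|_2$, we obtain (4) with $\lambda=3c_1\mu/4$ and $\Lambda=2L$.

None of the eight likely events depends on $R$, $\beta$, $\widetilde\beta$ or the adversary. ∎

## B Statistical estimation via Localized Hard Thresholding

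**Lemma B.1.** *The vector $z=\Pi_R(w)$ satisfies $\|z\|_1\le D$. Moreover, $\langle w-z,u-z\rangle\le R^2/T$ whenever $\|u\|_1\le D$.*

*Proof.* There are at most $D/\zeta$ moves, and none overshoots. Thus $\|z\|_1\le D$ and $(w_j-z_j)z_j\ge0$ for every $j$. Let $b=\|w-z\|_\infty$, so that $\langle w-z,u\rangle\le bD$.

If the procedure stops early, then $b<\zeta$, and the inner product in the lemma is at most $\zeta D=R^2/T$.

Otherwise $\|z\|_1=D$. Each coordinate in the support of $z$ had the largest residual when it last moved, and residuals only decrease. Its final residual is therefore at least $b-\zeta$. Hence $\langle w-z,z\rangle\ge(b-\zeta)D$, which gives the same bound. ∎

**Proof of Theorem 3.1(a).** Consider an epoch with $R\ge R_*$, and suppose that $u=\beta^*-\widehat\beta_j$ has $\|u\|_2\le R$. Since $u$ is $2k$-sparse, $\|u\|_1\le D$. So all iterates lie within $\ell_1$ distance $2D\le3\sqrt kR$ of $\beta^*$.

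With $g_t=\widehat G_R(\widehat\beta_j+z_t)$, Lemma B.1 gives
$$\eta\langle g_t,z_{t+1}-u\rangle\le\tfrac12\|z_t-u\|_2^2-\tfrac12\|z_{t+1}-u\|_2^2-\tfrac12\|z_{t+1}-z_t\|_2^2+R^2/T.$$
Bound the left side from below by (4). The terms in $\|z_{t+1}-z_t\|_2^2$ cancel because $\eta\Lambda=1/2$. Summing over $t$ gives
$$\frac1T\sum_{t<T}\|z_t-u\|_2\le\frac R8+\frac{3\Lambda R}{\lambda T}\le\frac R4.$$
Hard thresholding at most doubles the distance to a $k$-sparse vector. Thus $\|\widehat\beta_{j+1}-\beta^*\|_2\le R/2$, and no reset occurs.

Let $j$ be the first index with $2^{-j}R_0<R_*$ or $j=J$. By induction, $\|\widehat\beta_j-\beta^*\|_2\le2^{-j}R_0$. The reset rule limits all later movement to a total of $3\cdot2^{-j}R_0$. ∎

**Proof of Theorem 3.1(b).** Put $G=\nabla f(\beta)$, $r=\|\beta-\beta^*\|_2$ and $w=\|\widetilde\beta-\beta\|_2$. Strong convexity and co-coercivity give $\langle G,\beta-\beta^*\rangle\ge\max\{\mu r^2,\|G\|_2^2/L\}$. Since $\|G\|_2w\le\gamma\|G\|_2^2/(4L)+Lw^2/\gamma$,
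$$\langle G,\widetilde\beta-\beta^*\rangle\ge(1-\gamma/4)\mu r^2-Lw^2/\gamma.$$

Let $b=3R\sqrt{k/m}$ and $e=w+b+\psi/\mu$. By (1) and (5), the gradient error contributes at most
$$(\alpha r+\psi)(r+w+b)\le\alpha r^2+\mu re+\frac{\mu e^2}4\le\left(\alpha+\frac{\gamma\mu}4\right)r^2+\frac{5\mu e^2}{4\gamma}.$$
For $R\ge R_*$ we have $b+\psi/\mu\le\gamma R/32$. Therefore
$$\langle\widehat G(\beta),\widetilde\beta-\beta^*\rangle\ge\frac{\gamma\mu}2\left(r^2-\frac{R^2}{64}\right)-\frac{4L}\gamma w^2.$$
The inequality $r^2\ge Rr/4-R^2/64$ now gives (4). ∎

**Proof of Theorem 3.1(c).** Let $f_\pm(\beta)=\frac\mu2\|\beta\mp re_1\|_2^2$ and $\widehat G(\beta)=(\mu-\alpha)\beta$. Then
$$\widehat G(\beta)-\nabla f_\pm(\beta)=-\alpha(\beta\mp re_1)\pm(\mu-\alpha)re_1.$$
For $r=\min\{R_0,\psi/(\mu-\alpha)\}$, the same $\widehat G$ satisfies (5) for both risks, whose minimizers are $2r$ apart. If $\alpha\ge\mu$, take $\widehat G=0$ and $r=R_0$. ∎

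**Proof of Corollaries 4.1 and 4.2.** Combine Proposition A.1 with Theorem 3.1(a).

Now let $\sigma=0$ and $k\epsilon_c\le c$. For each $\bar\sigma>0$, with probability at least $1-\delta$ the error is at most $C\bar\sigma/\sqrt\mu+4\cdot2^{-J}R_0$ for all $J$. The algorithm does not depend on $\bar\sigma$, so these events are nested. Let $\bar\sigma\downarrow0$. ∎

**Proof of Corollary 4.4.** The regression of $x_j$ on the other variables has coefficients $-\Theta_{jl}/\Theta_{jj}$ and independent noise. The noise and the fitted value both have variance at most 1, so $\|\beta^*\|_1\le\sqrt{k/\mu}$. Count the corrupted entries of column $j$ as replaced rows.

Apply Corollary 4.1 with $q=\infty$, $\epsilon_c=\epsilon$, $\bar\sigma=1$, $R_0=\mu^{-1/2}$ and $J=\lceil\log_2n\rceil$. Here $p\le p_1:=\sqrt{k/\mu}\,\omega(\epsilon)$, and $\epsilon\le p_1\le\Gamma$. Hence
$$\omega(p)\le p_1Q(\epsilon)=\sqrt{k/\mu}\,\epsilon\log(e/\epsilon).$$
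Each regression therefore has error at most $r$. A union bound over $j$ completes the proof. ∎

## C Proof of the lower bound

It suffices to prove each term of (7) separately.

The first term is the classical bound without corruption [RWY11]. There is a set of at least two, and at least $\exp(ck\log(ed/k))$, $k$-sparse unit vectors at mutual distance at least $c$. Scale them to length $r=c'\sigma\sqrt{k\log(ed/k)/n}\le B$. With standard Gaussian design and $\mathcal N(0,\sigma^2)$ noise, the pairwise Kullback–Leibler divergences are at most $2nr^2/\sigma^2$. For small $c'$, Fano's inequality gives the claim, or the two-point bound if the set has bounded size.

For the other two terms, we hide one coefficient by making rare changes in the other relevant columns.

### C.1 A coupling of two models

Fix an integer $1\le N\le k-1$. Put $g=\lfloor(k-1)/N\rfloor\ge k/(4N)$ and $b=B/(2\sqrt k)$. Among coordinates $2,\dots,d$, choose $g$ disjoint groups of size $N$. Let $\beta^0$ equal $b$ on these groups and zero elsewhere. Let $\beta^1=\beta^0+\theta e_1$, where $0<\theta\le3B/4$. Both vectors are $k$-sparse with norm at most $B$.

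Suppose we are given random variables $(X,\xi^0,\xi^1)$, and put $U=\xi^0-\xi^1-\theta X$. Assume:

- **(L1)** $\mathbb EX^2\ge1/2$ and $\mathbb E|X|^q\le2$.
- **(L2)** $|\xi^0|,|\xi^1|\le2\sigma$ and $U\xi^1=0$. Also $\mathbb EX[\xi^a]_\kappa=0$ for $a=0,1$ and all $\kappa>0$.
- **(L3)** $\Pr(U\ne0)\le N\epsilon/2$, $|U|\le3B$, and $|U|/(gb)\le24Q(\epsilon)$.

Independently choose one uniform coordinate from each group. Let $\mathbf s\in\mathbb R^{d-1}$ equal $U/(gb)$ on the chosen coordinates and zero elsewhere. Let $z\in\{\pm1\}^{d-1}$ be uniform and independent of everything else. Define
$$x^0=(X,z),\qquad x^1=(X,z+\mathbf s).$$
By the definition of $U$, the two models have the same response:
$$y=\langle x^0,\beta^0\rangle+\xi^0=\langle x^1,\beta^1\rangle+\xi^1.$$

**Both models are admissible.** Fix a unit vector $v\in\mathbb R^{d-1}$. Let $Y$ be the sum of its entries at the chosen coordinates, so that $\langle\mathbf s,v\rangle=UY/(gb)$. The variable $Y$ is independent of $U$ and is a sum of $g$ independent terms. Their second moments sum to at most $1/N$, and so do their $q$th absolute moments. Rosenthal's inequality gives
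$$\mathbb E|Y-\mathbb EY|^q\le C(N^{-q/2}+N^{-1})\le C/N.$$
Also $|\mathbb EY|\le\sqrt{g/N}$. By (L3),
$$\mathbb E\left|\frac{U(Y-\mathbb EY)}{gb}\right|^q\le\frac{N\epsilon}2\,\big(24Q(\epsilon)\big)^q\,\frac CN\le C,\qquad\frac{|U\,\mathbb EY|}{gb}\le\frac{4|U|}B\le12.$$
Thus $\|\langle\mathbf s,v\rangle\|_{L_q}\le C$. By (L1) and Khintchine's inequality, all unit marginals of $x^0$ and $x^1$ are bounded in $L_q$.

For any $(v_1,v)\in\mathbb R\times\mathbb R^{d-1}$, independence of $z$ gives
$$\mathbb E\langle x^a,(v_1,v)\rangle^2\ge\|v\|_2^2+\left(|v_1|/\sqrt2-C\|v\|_2\right)_+^2\ge c\,(v_1^2+\|v\|_2^2).$$

The identity $\mathbb Ex^a[\xi^a]_\kappa=0$ follows from (L2), since $z$ is independent and centered and $\mathbf s=0$ whenever $\xi^1\ne0$. Finally, divide $(x^a,y)$ by a large constant depending only on $q$. This leaves $\beta^a$ unchanged and ensures $\Sigma\preceq I$ and $\mathbb E|\xi|\le\sigma$.

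**The models cannot be distinguished.** Each coordinate of $x^0$ differs from that of $x^1$ with probability at most $\epsilon/2$. Draw $n$ coupled pairs. By Chernoff's bound, some column has more than $\epsilon n$ disagreements with probability at most $ke^{-\epsilon n/6}\le1/4$.

Under model 0 the adversary does nothing. Under model 1 it draws the coupled model-0 sample from its conditional law, and substitutes it if the budget permits. The observed laws are then within total variation $1/4$. So every estimator has error at least $\theta/2$ with probability at least $3/8$ under one of the two models.

It remains to construct $(X,\xi^0,\xi^1)$. Below, $W$ is a uniform sign, and we use $1/(gb)\le8N/(B\sqrt k)$.

### C.2 The noiseless term

Suppose $k\epsilon\ge8$. Take
$$N=\lceil2/\epsilon\rceil,\qquad\theta=A/2,\qquad X=W,\qquad\xi^0=\xi^1=0.$$
Then $N\le3/\epsilon\le k-1$ and $N\epsilon/2\ge1$. Moreover $|U|=\theta\le B/2$, and
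$$|U|/(gb)\le4N\omega(\epsilon)\le12Q(\epsilon).$$
So (L1)–(L3) hold, and the error is at least $A/4$.

### C.3 The middle term

Let $p_*=\min\{k\epsilon,A/\sigma,1\}$. Since $B\ge\sigma$, we have $1\le p_*/\epsilon\le k$. Set
$$N=\left\lceil\frac{p_*}{2\epsilon}\right\rceil,\qquad p_0=\frac{N\epsilon}2,\qquad h=\frac{Q(p_0)}2,\qquad\theta=\frac{\sigma p_0h}{1-p_0}.$$
Then $N\le\min\{k-1,p_*/\epsilon\}$ and $p_*/4\le p_0\le1/2$. It follows that
$$\sigma\omega(p_*)/8\le\theta\le\sigma/\sqrt2,\qquad\theta h\le\sigma/2.$$

Let $V_0$ be uniform on $[-\sigma,\sigma]$ and $V_1$ uniform on $[\sigma-\theta,\sigma+\theta]$, both independent of $W$. Using an independent coin, define
$$(X,\xi^0,\xi^1)=\begin{cases}(W,\ V_0+\theta W,\ V_0)&\text{with probability }1-p_0,\\(-hW,\ WV_1,\ 0)&\text{with probability }p_0.\end{cases}$$

Condition (L1) holds because $p_0\le1/2$ and $p_0h^q\le1$.

For (L2), note that $U=0$ in the first case and $\xi^1=0$ in the second. Clearly $\mathbb EX[\xi^1]_\kappa=0$. Since clipping is an odd function,
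$$\mathbb EW[V_0+\theta W]_\kappa=\frac1{2\sigma}\int_{\sigma-\theta}^{\sigma+\theta}[t]_\kappa\,dt=\frac\theta\sigma\,\mathbb E[V_1]_\kappa.$$
Hence $\mathbb EX[\xi^0]_\kappa=\big((1-p_0)\theta/\sigma-p_0h\big)\mathbb E[V_1]_\kappa=0$.

For (L3), we have $\Pr(U\ne0)\le p_0$ and $|U|\le V_1+\theta h\le3\sigma\le3B$. Since $N\le A/(\sigma\epsilon)$,
$$\frac{|U|}{gb}\le\frac{24\sigma N}{B\sqrt k}\le24Q(\epsilon).$$
The error is therefore at least $\theta/2\ge\sigma\omega(p_*)/16$.

**Sub-Gaussian designs.** Repeat both constructions with $Q\equiv1$. Then $|X|\le1$ and $|U|/(gb)\le24$. Each summand of $Y$ is bounded by the Euclidean norm of $v$ on its group. Hoeffding's inequality, in place of Rosenthal's, shows that both designs are sub-Gaussian with an absolute constant. The rest of the argument is unchanged. This proves Theorem 4.3. ∎
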